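\documentclass[11pt]{article}
\usepackage{indentfirst,amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newenvironment{prf}{\trivlist \item[\hskip \labelsep{\bf Proof.}]}{\hfill$\bullet$\endtrivlist}
\newcommand{\head}[1]{\par\vspace{4mm}{\bf #1}\par\nopagebreak\vspace{3mm}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calf}{\mathcal{F}}

\begin{document}

\title{A short proof of the time domain encoder theorem for
complete strongly controllable group systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{ABSTRACT}

Mackenthun showed that a complete, strongly controllable, time invariant
group system has a minimal encoder which is a time convolution of
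Forney--Trott generators. He also showed that this encoder, the
Forney--Trott encoder, and their time reversals are related by automorphisms
of a shift register graph. We give a short, self-contained proof. To each
time interval we attach a quotient of the system, and we recover the
generators of a sequence by solving one congruence in each quotient, longest
intervals first. The state and branch groups are among these quotients, so
the same induction proves minimality. The argument works for any fixed order
of multiplication of the generators, and so treats the four encoders
together. It uses completeness and strong controllability, but not time
invariance or finiteness of the alphabets.

\head{1. INTRODUCTION}

A set of sequences that forms a group under componentwise multiplication is
called a group system or group code. Kitchens \cite{KIT} studied the closed
time invariant ones, the group shifts, in symbolic dynamics. Willems
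\cite{JW} developed the view that the states of a system should be derived
from its set of sequences.

Forney and Trott \cite{FT} carried this out for groups. They constructed the
canonic trellis of a group system and defined generators as coset
representatives of certain quotients, the granules. For a complete strongly
controllable system, they proved that multiplying generators in order of
length gives a minimal encoder. Their proof uses the normal chain of
$k$-controllable subcodes and decomposes its factors into granules. Loeliger
and Mittelholzer \cite{LM} gave a parallel development beginning with the
trellis.

Mackenthun \cite{M12} multiplied the same generators in order of starting
time, which makes the output a convolution. He calls the result the time
domain encoder, and calls that of \cite{FT} the spectral domain encoder. His
main theorem concerns a complete, strongly controllable, time invariant
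system. It says that the time domain encoder is a bijection from arrays of
generators, called tensors, to trellis paths, and that its shift register
graph is isomorphic to the canonic trellis. Consequently the time and
spectral domain encoders, run forward or backward, differ by automorphisms
of that graph. The proof, in Sections 3--6 of \cite{M12}, forms a Schreier
refinement of two chains in the branch group, shifts its factors along the
trellis, and identifies them with granules, using results of \cite{FT,LM}.
This approach is continued in \cite{M17}.

The simplest earlier proof we know for the time domain encoder is in
\cite{M22}. It refines two doubly infinite normal chains of the system itself
and compares the factors with granules as in the Zassenhaus lemma. Minimality
is then deduced from the minimality of the Forney--Trott encoder. That paper
allows time varying systems, and obtains further decompositions from other
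normal chains.

In these proofs the order of the factors comes from a normal chain, which
has to be constructed and analyzed first. We use no such chain. For a system
$C$ and an interval $I=[m,n]$, let $N^I$ be the subgroup generated by the
sequences that end before $n$ and the sequences that start after $m$. Modulo
$N^I$, every generator disappears unless its interval contains $I$. Once the
longer generators of a sequence are known, its generator on $I$ is therefore
the only unknown in a congruence $xgy\equiv c$. This congruence has exactly
one solution, no matter which of the known factors stand in $x$ and which in
$y$. The state group is $C/N^{[t-1,t]}$ and the branch group is
$C/N^{[t,t]}$, so the graph isomorphism comes with the bijection. We obtain
the theorem for every complete strongly controllable system and every
ordering of the intervals (Theorem \ref{main}). The proof consists of four
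short lemmas and assumes no result about group systems.

Several ingredients have earlier sources. The equation $N^I=C$ is a
controllability test of Forney and Trott; see \cite{FT2}. Lemma \ref{step} is
a form of the calculation behind the Zassenhaus lemma \cite{ROT}, which
\cite{M22} applies to the same four subgroups. Our quotients $C/N^I$ play the
role of the nested elementary groups of \cite{M22}. There they are
constructed from the encoder, whereas here they come first. Conti and Boston
\cite{CB} and Forney \cite{F15} organize unique factorization by inclusion of
intervals, for tail-biting trellises over fields and finite abelian groups
respectively. What we add is the induction in Lemma \ref{solve}, which
replaces the normal chains and the separate proof of minimality.

Section 2 gives the definitions and introduces $N^I$. Section 3 solves the
congruences. Section 4 proves the main theorem and specializes it to the four
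encoders. Section 5 compares the encoders, and gives short proofs of the
results of \cite{M12} on the form of the automorphisms that relate them.

\head{2. GROUP SYSTEMS}

Let $A^t$, $t\in\mathbf{Z}$, be arbitrary groups. A {\it group system} is a
subgroup $C$ of $\prod_t A^t$. We write $c^t$ for the component of $c$ at time
$t$, and $\bone$ for an identity element. The system is {\it complete} if it
contains every sequence that agrees, on each finite set of times, with some
member of $C$.

An {\it interval} is a set of integers $I=[m,n]$ with $m\le n$. Let $C^I$ be
the set of sequences in $C$ that are the identity outside $I$. Define
$C^{<t}$, $C^{\ge t}$, $C^{[m,n)}$, and so on in the same way. These sets are
kernels of projections, so they and their products are normal subgroups of
$C$.

The {\it state group} at time $t$ is $\Sigma^t=C/(C^{<t}C^{\ge t})$, with
natural map $\sigma^t:C\to\Sigma^t$. The {\it branch group} $B^t$ is the image
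of the homomorphism
$$
\chi^t(c)=(\sigma^t(c),\,c^t,\,\sigma^{t+1}(c)).
$$
The {\it canonic trellis} $T$ has vertices $\Sigma^t$ and edges $B^t$ at time
$t$. The edge $(s,a,s')$ runs from $s$ to $s'$ and has label $a$. The
{\it path of} $c$ is $(\chi^t(c))_t$. An encoder is {\it minimal} if its
labeled state graph is isomorphic to $T$. Graph isomorphisms are always
understood to preserve time.

The system is {\it $\ell$-controllable} if, for every $t$, there is a path in
$T$ from each state at time $t$ to each state at time $t+\ell$. It is
{\it strongly controllable} if this holds for some $\ell$. {\it From now on,
$C$ is complete and $\ell$-controllable.} We call $[m,n]$ {\it long} if
$n-m>\ell$.

For $I=[m,n]$, define
\be
N^I=C^{<n}C^{>m}.
\ee

\begin{lem}
\label{basic}
Let $I$ and $J$ be intervals.

(i) If $I\subseteq J$ then $N^I\subseteq N^J$. If $I\not\subseteq J$ then
$C^J\subseteq N^I$.

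(ii) The kernel of $\sigma^t$ is $N^{[t-1,t]}$, and the kernel of $\chi^t$ is
$N^{[t,t]}$.

(iii) If $I$ is long then $N^I=C$.
\end{lem}

\begin{prf}
Let $I=[m,n]$.

(i) The first claim is immediate. For the second, an interval that does not
contain $I$ ends before $n$ or starts after $m$.

(ii) The first claim is the definition of $\Sigma^t$. A member of $N^{[t,t]}$
is the identity at time $t$, and by (i) it is in the kernels of $\sigma^t$ and
$\sigma^{t+1}$. Conversely, let $\chi^t(c)=\bone$. Then $c=pf$ with
$p\in C^{<t}$ and $f\in C^{\ge t}$. Since $f^t=c^t=\bone$, we have
$f\in C^{>t}$.

(iii) For $m<t\le n$, a state at time $t$ is a coset of
$N^{[t-1,t]}\subseteq N^I$, so it lies in one coset of $N^I$. Two such states
joined by an edge have a sequence in common, so they lie in the same coset of
$N^I$. Every state at time $m+1$ has a path to the identity state at time
$m+1+\ell\le n$, and therefore lies in $N^I$. The union of the states at time
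$m+1$ is $C$.
\end{prf}

\head{3. GENERATORS}

The {\it granule} \cite{FT} of $I=[m,n]$ is
$$
\Gamma^I=\frac{C^{[m,n]}}{C^{[m,n)}C^{(m,n]}}.
$$
A {\it basis} is a choice, for each $I$, of a set $G^I\subseteq C^I$ of coset
representatives of $\Gamma^I$ with $\bone\in G^I$. The members of $G^I$ are
the {\it generators} on $I$. (In \cite{M12} granules are formed from paths.
They are the same, since by Lemma \ref{basic} a sequence is in $C^I$ exactly
when its path is the identity outside $I$.) Fix a basis.

\begin{lem}
\label{step}
Let $I=[m,n]$. Each $c\in N^{[m-1,n]}\cap N^{[m,n+1]}$ is congruent modulo
$N^I$ to exactly one member of $G^I$.
\end{lem}

\begin{prf}
Write $c=pf=p'f'$ with $p\in C^{<n}$, $f\in C^{\ge m}$, $p'\in C^{\le n}$, and
$f'\in C^{>m}$. Then
$$
h=p^{-1}p'=f(f')^{-1}\in C^{\le n}\cap C^{\ge m}=C^I,
$$
and $c=phf'\equiv h\pmod{N^I}$. So it suffices to show that
$C^I\cap N^I=C^{[m,n)}C^{(m,n]}$. The inclusion $\supseteq$ is clear. If
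$xy\in C^I$ with $x\in C^{<n}$ and $y\in C^{>m}$, then
$x=(xy)y^{-1}\in C^{\ge m}$ and $y=x^{-1}(xy)\in C^{\le n}$. This is the other
inclusion.
\end{prf}

Taking $c=\bone$ and using Lemma \ref{basic}(iii), we see that
$G^I=\{\bone\}$ when $I$ is long.

Now fix an {\it ordering}, by which we mean any total order on the set of
intervals. Every product indexed by intervals is taken from left to right in
this order. Given generators $g^J\in G^J$ for $J\supseteq I$, put
\be
w^I=\prod_{J\supseteq I}g^J.
\ee
This is a finite product, because all but finitely many $J\supseteq I$ are
long. By Lemma \ref{basic}(i), reduction modulo $N^K$ removes each factor
whose interval does not contain $K$. Hence
\be
\label{reduce}
w^I\equiv w^K\pmod{N^K}\qquad\text{whenever } I\subseteq K.
\ee
A set $\calf$ of intervals is an {\it upper family} if $I\in\calf$ and
$I\subseteq J$ imply $J\in\calf$.

\begin{lem}
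\label{solve}
Let $c\in C$ and let $\calf$ be an upper family. There is exactly one choice
of generators $g^I\in G^I$, $I\in\calf$, such that
\be
\label{cong}
w^I\equiv c\pmod{N^I}
\ee
for all $I\in\calf$.
\end{lem}

\begin{prf}
The congruence for $I$ involves only $g^I$ and generators on strictly larger
intervals, so we solve in order of decreasing length. For long $I$ the only
choice is $g^I=\bone$, and (\ref{cong}) holds because $N^I=C$.

Let $I=[m,n]\in\calf$, and suppose the generators on all $J\supsetneq I$ have
been found and satisfy their congruences. Write $w^I=xg^Iy$, where $x$ and $y$
are products of these known generators. For $K=[m-1,n]$ and $K=[m,n+1]$,
formula (\ref{reduce}) with $g^I=\bone$ gives
$xy\equiv w^K\equiv c\pmod{N^K}$. Thus
$$
x^{-1}cy^{-1}\in N^{[m-1,n]}\cap N^{[m,n+1]}.
$$
The congruence for $I$ says $g^I\equiv x^{-1}cy^{-1}\pmod{N^I}$. By Lemma
\ref{step} it has exactly one solution in $G^I$.
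\end{prf}

\head{4. THE ENCODERS}

\head{4.1 The encoder of an ordering}

A {\it tensor} is an element $r=(g^I)_I$ of $\calr=\prod_I G^I$. Its
{\it restriction} to $I$ is its projection on
$\calr^I=\prod_{J\supseteq I}G^J$.

The {\it shift register graph} $\cald$ has vertices $\calr^{[t-1,t]}$ and
edges $\calr^{[t,t]}$ at time $t$. An edge thus lists one generator for each
interval containing $t$; this is the static matrix of \cite{M12}. We get its
left vertex by dropping the intervals that start at $t$, whose generators are
the input at time $t$. We get its right vertex by dropping the intervals that
end at $t$. Edges at times $t$ and $t+1$ meet exactly when they agree on all
intervals containing both times. So the doubly infinite paths of $\cald$ are
just the tensors.

The {\it encoder} $E$ of the given basis and ordering sends a tensor $r$ to
the sequence with components
\be
\label{enc}
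E(r)^t=\prod_{J\ni t}(g^J)^t=(w^{[t,t]})^t.
\ee
The right side depends only on the edge of $r$ at time $t$, and we use it to
label that edge.

\begin{lem}
\label{local}
For each tensor $r$ we have $E(r)\in C$, and $E(r)\equiv w^I\pmod{N^I}$ for
every interval $I$.
\end{lem}

\begin{prf}
On a finite set of times, $E(r)$ agrees with the finite product of the
generators whose intervals meet that set. So $E(r)\in C$ by completeness.

Let $I=[m,n]$. Form $r'$ from $r$ by replacing $g^J$ with $\bone$ whenever $J$
starts after $m$. Then $E(r')$ agrees with $E(r)$ at all times $t\le m$, and
with $w^I$ at all times $t\ge n$. So it is congruent to $E(r)$ modulo $C^{>m}$
and to $w^I$ modulo $C^{<n}$.
\end{prf}

\begin{thm}
\label{main}
Let $C$ be a complete $\ell$-controllable group system. For any basis and any
ordering, the following hold.

(i) The encoder $E:\calr\to C$ is a bijection.

(ii) For each interval $I$, the map $(g^J)_{J\supseteq I}\mapsto w^IN^I$ is a
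bijection $\calr^I\to C/N^I$.

(iii) The maps in (ii) for the intervals $[t-1,t]$ and $[t,t]$ form a label
preserving graph isomorphism $\cald\to T$, which takes each tensor $r$ to the
path of $E(r)$. Thus $E$ is minimal, and the formula
\be
\label{branch}
b^t=\prod_{J\ni t}\chi^t(g^J)
\ee
is a bijection from $\calr$ to the doubly infinite paths $(b^t)_t$ of $T$.
\end{thm}

\begin{prf}
(i) If $E(r)=c$, then (\ref{cong}) holds for all $I$ by Lemma \ref{local}.
Conversely, (\ref{cong}) for $I=[t,t]$ gives $E(r)^t=c^t$. Apply Lemma
\ref{solve} to the family of all intervals.

(ii) By (\ref{reduce}) and Lemma \ref{basic}(i), the congruence (\ref{cong})
for $I$ implies the congruence for every $J\supseteq I$. Apply Lemma
\ref{solve} to $\{J:J\supseteq I\}$.

(iii) By (ii) and Lemma \ref{basic}(ii), these maps are bijections onto
$\Sigma^t$ and $B^t$. By Lemma \ref{local}, they send the edge of $r$ at time
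$t$ to $\chi^t(E(r))$, and its two vertices to $\sigma^t(E(r))$ and
$\sigma^{t+1}(E(r))$. So they preserve incidence and labels. Finally,
$\chi^t(E(r))=\chi^t(w^{[t,t]})$ is the product in (\ref{branch}).
\end{prf}

\head{4.2 The time and spectral domain encoders}

The four encoders of \cite{M12} come from the following orderings of the
intervals $[m,n]$.
\begin{center}
\begin{tabular}{llll}
 & encoder & sort by & break ties by\\ \hline
$E_X$ & time domain, forward & increasing $m$ & decreasing $n$\\
$E_Y$ & time domain, backward & decreasing $n$ & increasing $m$\\
$E_s$ & spectral domain, forward & decreasing $n-m$ & decreasing $m$\\
$E_{s,Y}$ & spectral domain, backward & decreasing $n-m$ & increasing $m$
\end{tabular}
\end{center}
Reading any of the products in the opposite direction, as in \cite{M22}, just
gives another ordering. A backward encoder receives each generator at the end
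of its interval and traverses $\cald$ from right to left. Since we index
generators by intervals, the natural isomorphism in \cite{M12} between the
forward and backward graphs is here the identity.

The time domain encoder theorem is now a special case of Theorem \ref{main}.

\begin{cor}
\label{four}
For any basis, $E_X$, $E_Y$, $E_s$, and $E_{s,Y}$ are bijective minimal
encoders of $C$. In particular, put $r_{j,k}^t=\chi^t(g^{[t-j,t-j+k]})$. Then
the convolution
$$
b^t=(r_{\ell,\ell}^t)\,(r_{\ell-1,\ell}^t\,r_{\ell-1,\ell-1}^t)\cdots
(r_{j,\ell}^t\cdots r_{j,j}^t)\cdots(r_{0,\ell}^t\cdots r_{0,0}^t)
$$
represents each branch in $B^t$ exactly once. It defines a graph isomorphism
$\cald\to T$, and a bijection from tensors to paths of $T$.
\end{cor}

The description of the Schreier series, on which the proof in \cite{M12}
rests, can be read off afterward. Fix $t$, and for $i,j\ge-1$ put
$X_j=\chi^t(C^{\ge t-j})$ and $Y_i=\chi^t(C^{\le t+i})$.

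\begin{cor}
\label{schreier}
For $i,j\ge0$, the map $\chi^t$ takes $G^{[t-j,t+i]}$ bijectively to a
transversal of each of
$$
\frac{X_{j-1}(X_j\cap Y_i)}{X_{j-1}(X_j\cap Y_{i-1})}
\qquad\text{and}\qquad
\frac{Y_{i-1}(Y_i\cap X_j)}{Y_{i-1}(Y_i\cap X_{j-1})}.
$$
\end{cor}

\begin{prf}
The preimage of $X_j$ in $C$ is $C^{\ge t-j}N^{[t,t]}=N^{[t-j-1,t]}$. By
(\ref{reduce}) and Theorem \ref{main}(ii), the branch (\ref{branch}) is
therefore in $X_j$ exactly when none of its nontrivial generators starts
before $t-j$. Likewise it is in $Y_i$ exactly when none ends after $t+i$.
Using the ordering of $E_X$, we see that $(X_j\cap Y_i)X_{j-1}$ consists of
the products
$$
r_{j,j+i}^t\,r_{j,j+i-1}^t\cdots r_{j,j}^t\,x,\qquad x\in X_{j-1},
$$
and that the product determines $x$ and the generators. Omitting the first
factor gives the same description for $i-1$. This proves the first claim, and
reversing time gives the second.
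\end{prf}

\head{5. SYMMETRIES OF THE SHIFT REGISTER GRAPH}

\head{5.1 The form of a symmetry}

Replacing each generator by its coset identifies $\calr$ with the set
$\calu=\prod_I\Gamma^I$. After this identification $\cald$ does not depend on
the basis, and every encoder is a bijection $\calu\to C$. A {\it symmetry} is
a graph automorphism of $\cald$. It is determined by its action on the set of
paths $\calu$. The group of symmetries is the full symmetry system of
\cite{SMT,M12}, and the next theorem is the description of it found in
Section 7 of \cite{M12}.

\begin{thm}
\label{sym}
A map $\Phi:\calu\to\calu$ is a symmetry if and only if, for every $I$,
\be
\label{tri}
\Phi(u)^I=\omega^I\bigl(u^I;\,(u^J)_{J\supsetneq I}\bigr),
\ee
where $\omega^I$ is a permutation of $\Gamma^I$ for each fixed value of its
second argument.
\end{thm}

\begin{prf}
Let $\Phi$ be a symmetry and let $I=[m,n]$. The edge of $\Phi(u)$ at any time
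depends only on the edge of $u$ at that time. So $\Phi(u)^I$ is unchanged if
we alter the coordinates $u^J$ with $m\notin J$, and again if we alter those
with $n\notin J$. Hence it depends only on the $u^J$ with $J\supseteq I$. The
same holds for $\Phi^{-1}$. Thus $\Phi$ induces a permutation of
$\prod_{J\in\calf}\Gamma^J$ for each upper family $\calf$. The permutations
for $\{J:J\supseteq I\}$ and $\{J:J\supsetneq I\}$ commute with the projection
that forgets $u^I$. So the first maps each fiber of this projection
bijectively onto a fiber, which is (\ref{tri}).

Conversely, on any upper family the equations (\ref{tri}) can be solved
uniquely for $u$, longest intervals first. They therefore define permutations
of the vertices and edges of $\cald$ at each time. These commute with dropping
intervals, so they preserve incidence.
\end{prf}

\head{5.2 Change of basis and change of ordering}

\begin{thm}
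\label{compare}
Let $E$ and $E'$ be the encoders of $C$ for any two bases and any two
orderings. Then $E=E'\circ\Phi$ for a unique symmetry $\Phi$, which has the
form (\ref{tri}). If $C$, the bases, and the orderings are invariant under the
time shift, then $\Phi$ commutes with the shift.
\end{thm}

\begin{prf}
By Theorem \ref{main}(iii), $\Phi=(E')^{-1}\circ E$ is given by a composition
of graph isomorphisms $\cald\to T\to\cald$. Under the last hypothesis, both
$E$ and $E'$ commute with the shift.
\end{prf}

The four orderings of Subsection 4.2 are shift invariant. So Theorem
\ref{compare} contains the comparisons of encoders in \cite{M12}, including
the constant automorphisms obtained there for constant bases. We next decide
when $\Phi$ is the identity for a fixed basis. In \cite{M12} the equation
$E_X=E_Y$ is called {\it time equivalence}, and $E_X=E_s$ is called
{\it harmonic equivalence}.

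\begin{prop}
\label{equal}
For a fixed basis, two orderings give the same encoder if and only if $G^I$
and $G^J$ commute elementwise for every pair $I,J$ on which the orderings
disagree. In particular, if $C$ is abelian then the four encoders coincide.
\end{prop}

\begin{prf}
For necessity, encode tensors that are trivial except on $I$ and $J$. For
sufficiency, the finite product (\ref{enc}) can be sorted from one ordering to
the other by interchanging adjacent factors on which the orderings disagree.
\end{prf}

{\it Example.} The four encoders can all be different. Let $A$ be the group of
the $64$ elements $\pm e_1^{v_1}\cdots e_5^{v_5}$, $v_i\in\{0,1\}$, with
$e_i^2=1$ and $e_ie_j=-e_je_i$ for $i\ne j$. Let $C$ consist of the sequences
$$
c^t=\pm\, e_1^{x(t)}e_2^{x(t-1)}e_3^{y(t)}e_4^{y(t-1)}e_5^{y(t-2)},
$$
where the signs and the binary sequences $x,y$ are arbitrary. This is a
complete group system, since it is defined by linear equations modulo 2
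between exponents at consecutive times. It is 2-controllable: splicing the
data of two sequences at time $t$ gives a sequence that agrees with the first
before $t$ and with the second from $t+2$ on. As nontrivial generators we may
take $(-1)$ on $[t,t]$, $(e_1,e_2)$ on $[t,t+1]$, and $(e_3,e_4,e_5)$ on
$[t,t+2]$.

The generators on $[0,1]$ and $[1,2]$ do not commute. By Proposition
\ref{equal}, they distinguish each of $E_X,E_{s,Y}$ from each of $E_Y,E_s$. In
the same way, $[0,1]$ and $[1,3]$ distinguish $E_X$ from $E_{s,Y}$, while
$[0,2]$ and $[2,3]$ distinguish $E_Y$ from $E_s$.

\head{5.3 Multiplication}

Finally we recover the natural symmetry system of Section 8 of \cite{M12}. Fix
an encoder $E$, and for $c\in C$ put $\Phi_c(u)=E^{-1}(c\,E(u))$.

\begin{prop}
The map $c\mapsto\Phi_c$ embeds $C$ in the group of symmetries. If $c\in C^J$,
then $\Phi_c$ can change a coordinate $u^I$ only when $I\subseteq J$.
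\end{prop}

\begin{prf}
Left multiplication by $\sigma^t(c)$ on states and by $\chi^t(c)$ on branches
is a faithful action of $C$ by graph automorphisms of $T$. Theorem
\ref{main}(iii) carries it to $\cald$. If $c\in C^J$ and $I\not\subseteq J$,
then $cE(u)\equiv E(u)\pmod{N^I}$. By Lemma \ref{local} and Theorem
\ref{main}(ii), $\Phi_c(u)$ and $u$ then have the same restriction to $I$.
\end{prf}

{\it Remark.} The commutative property at the end of \cite{M12} follows from
normality alone. Let $I=[t-j,t+i]$ with $i,j\ge0$, and let $J$ end before
$t+i$. The commutator of $g^I$ and $g^J$ lies in
$C^I\cap C^J\subseteq C^{[t-j,t+i)}$. Hence $\chi^t(g^I)$ and $\chi^t(g^J)$
commute modulo $X_j\cap Y_{i-1}$, and so also modulo
$X_{j-1}(X_j\cap Y_{i-1})$.

\end{document}
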